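# CURRENT STATUS REGRESSION: THE EXACT RANGE OF EFFICIENT PENALTIES AND THE RATE BELOW IT

Claude

*Autonomous unpublished manuscript*

In linear regression with current status data, the penalized maximum likelihood estimator of the slope is known to be efficient when the smoothing parameter satisfies $n^{-2/5}\lesssim\lambda\ll n^{-1/4}$. Under conditions on the design, we extend this range to $n^{-2/3}\ll\lambda\ll n^{-1/4}$ and show that neither end can be moved. We also find the rate below this range, where the monotonicity of the error distribution function matters. For $n^{-31/36}\le\lambda\le n^{-2/3}$ the mean error is $n^{-1/2}(n^{2/3}\lambda)^{-2/7}$, up to logarithmic factors.

Key words: binary choice, profile likelihood, semiparametric efficiency, undersmoothing.

AMS Subject Classification: 62G20, 62G05, 62N02.

## 1. Introduction

Let $Y=\theta^TZ+\varepsilon$, where $Z\in\mathbb R^d$ and the error has an unknown distribution function $F$. We observe $n$ independent copies of $X=(\Delta,C,Z)$, where $\Delta=1\{Y\le C\}$ and $(C,Z)$ is independent of $\varepsilon$. With $U_\theta=C-\theta^TZ$ and $\mathbb P_n$ the empirical measure, the log likelihood is
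$$L_n(\theta,F)=\mathbb P_n\ell\big(\Delta,F(U_\theta)\big),\qquad \ell(\Delta,x)=\Delta\log x+(1-\Delta)\log(1-x).$$
Murphy, van der Vaart and Wellner [15] estimate $\theta$ by maximizing $L_n(\theta,F)-\lambda^2\int F''^2$. We ask for which $\lambda$ this estimator is efficient, and how accurate it is when $\lambda$ is too small.

## 2. History and Related Work

In econometrics this is the binary choice model. Cosslett [7, 8] proved consistency of the unpenalized maximum likelihood estimator and computed the information bound. Klein and Spady [12] attained the bound by kernel smoothing. Groeneboom and Hendrickx [9] constructed $\sqrt n$-consistent score estimators, some of which are efficient up to a truncation.

The main theorem of [15], Theorem 3.2 there, gives efficiency of the penalized estimator for $d=1$ when
$$\hat\lambda^{-1}=O_P(n^{2/5}),\qquad \hat\lambda=o_P(n^{-1/4}).\tag{2.1}$$
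It assumes three continuous derivatives of $F$ and of all functions $u\mapsto \mathrm E(Z\mid U_\theta=u)$, and a Donsker condition. The closest later work is that of Kuchibhotla and Patra [13] on penalized least squares in single index models. They allow a vector parameter and a link with two square integrable derivatives, but keep the range (2.1).

The penalty corresponds to a bandwidth $h=\lambda^{1/2}$ (Silverman [17]), so our lower threshold reads $nh^3\to\infty$. Conditions of this kind are familiar for kernel estimators; see Ichimura [11]. Cattaneo, Crump and Jansson [5] describe what happens to average derivative estimators when such a condition fails. Their analysis uses a $U$-statistic representation, which is not available here because the estimator of $F$ is nonlinear and constrained.

We borrow several ideas. The entropy bounds and the reparametrization of the index come from [15], and the form of the profile likelihood expansion from Murphy and van der Vaart [14]. Lemma 5.3 adapts the regularity method of Brezis and Stampacchia [4]. The coupling in Section 6 is in the spirit of Chatterjee [6]. Section 7 uses the level set description of isotonic estimators (see [10]) and bounds a variance from below by influences, as do Newman and Piza [16].

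## 3. Estimators

Let $D$ be a compact interval and $J^2(F)=\int_DF''^2$. Let $\mathcal F$ be the set of nondecreasing $F:D\to[0,1]$ in the Sobolev space $H^2(D)$. For $\lambda>0$ put
$$M(\theta)=\max_{F\in\mathcal F}\big\{L_n(\theta,F)-\lambda^2J^2(F)\big\}.$$
Bounded sets in $H^2(D)$ are weakly precompact, so the maximum is attained and $M$ is continuous. For $n\ge d+2$, almost surely no $\theta$ makes all $U_{\theta,i}$ equal, so the maximizer $\hat F_\theta$ is unique by strict concavity. Let $\hat\theta$ be a measurable maximizer of $M$ over a compact set $\Theta\subset\mathbb R^d$, and let $\hat F=\hat F_{\hat\theta}$.

We assume the following throughout.

- The true value $\theta_0$ is interior to $\Theta$.
- The vector $(C,Z)$ has a Lebesgue density and compact support.
- The variables $U_\theta$ have uniformly bounded densities $g_\theta$, with supports in the interior of $D$.
- The true $F_0$ belongs to $\mathcal F$, with $0<F_0<1$ and $f_0=F_0'>0$ on $D$.

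Write $P$ for the law of $X$, $U=U_{\theta_0}$, $g=g_{\theta_0}$, and $p$ for the density of $(U,Z)$. Let $m(u)=\mathrm E(Z\mid U=u)$, $q=\partial\ell/\partial x$ and $Q_0=q(\Delta,F_0(U))$. The efficient score and information are
$$\tilde\ell=-(Z-m(U))f_0(U)Q_0,\qquad \tilde I=P\tilde\ell\tilde\ell^T.$$
The matrix $\tilde I$ is nonsingular because $(U,Z)$ has a density. We call $\hat\theta$ *efficient* if
$$\hat\theta-\theta_0=\tilde I^{-1}\mathbb P_n\tilde\ell+o_P(n^{-1/2}).\tag{3.1}$$
Equivalently, $\hat\theta$ is regular with limit law $N(0,\tilde I^{-1})$ ([18], Lemma 25.23).

The following conditions are used only where stated.

**(M$_\alpha$)** A version of $m$ on $D$ is Lipschitz (if $\alpha=1$), or has a derivative that is Hölder of order $\alpha-1$ (if $1<\alpha\le2$). After multiplication by a cutoff function, we take this version to vanish near $\partial D$.

**(G)** The density $g$ lies between two positive multiples of a function with finitely many monotone pieces.

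**(P)** The density $p$ is bounded away from zero on some open set.

**(L)** The density $p$ is Lipschitz on $\mathbb R^{1+d}$. For $\theta$ near $\theta_0$, the functions $m_\theta(u)=\mathrm E(Z\mid U_\theta=u)$ have versions that are uniformly bounded in $C^2(D)$.

For example, (L) holds for every elliptically symmetric Lipschitz density with compact support.

The first theorem is preparatory. The second is the efficiency result.

**Theorem 3.1.** *For $0<\lambda\le1$ put $\delta=\lambda+\min\{n^{-1/2}\lambda^{-1/4},n^{-1/3}\}$. There are constants $K,K_1$ such that $|\hat\theta-\theta_0|<K_1\delta$ with probability at least $1-Ke^{-n\delta^2}$.*

**Theorem 3.2.** *Assume* (M$_\alpha$)*, and let $\hat\lambda=o_P(1)$ be possibly data-dependent. Suppose that* (G) *holds and $n^{2/3}\hat\lambda\to\infty$ in probability, or else that $n^{1/2}\hat\lambda\to\infty$ in probability.*

(i) *We have*
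$$\hat\theta-\theta_0=\tilde I^{-1}\mathbb P_n\tilde\ell+o_P(n^{-1/2})+O_P(\hat\lambda^{1+\alpha/2}).$$
*If $\hat\lambda=o_P(n^{-1/(2+\alpha)})$, then $\hat\theta$ is efficient and $2n(M(\hat\theta)-M(\theta_0))\rightsquigarrow\chi^2_d$.*

(ii) *If $\alpha=2$, the last term of the expansion equals $-\hat\lambda^2(\tilde I^{-1}\beta+o_P(1))$, where*
$$\beta=\int_D\big(3m'F_*''^2+2m''F_*'F_*''\big)$$
*and $F_*$ minimizes $J$ among the $F\in\mathcal F$ that equal $F_0$ on the support of $U$.*

The case without (G) already contains the main theorem of [15]. The next two theorems concern smaller penalties.

**Theorem 3.3.** *Assume* (P)*. If $\lambda_n>0$ is deterministic and $\liminf n^{2/3}\lambda_n<\infty$, then $\hat\theta$ is not efficient.*

**Theorem 3.4.** *Assume* (L)*. Let $\lambda_n$ be deterministic with $n^{-31/36}\le\lambda_n\le n^{-2/3}$, and put $\rho=n^{-1/2}(n^{2/3}\lambda_n)^{-2/7}$. There is a constant $K$ such that, for all large $n$,*
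$$\rho(\log n)^{-K}\le \mathrm E|\hat\theta-\theta_0|\le\rho(\log n)^K.$$

Suppose that (M$_2$), (G) and (P) hold and $\beta\ne0$. Then, for deterministic $\lambda_n\to0$, Theorems 3.2 and 3.3 give
$$\hat\theta\text{ is efficient}\iff n^{2/3}\lambda_n\to\infty\ \text{ and }\ n^{1/4}\lambda_n\to0.$$
For an example, let $(C,Z)$ be uniform on a disc and $\theta_0\neq0$. Then $m$ has a constant nonzero slope on the support $D_0$ of $U$. If $F_0$ is not affine on $D_0$ and its continuation by tangent lines stays in $[0,1]$ on $D$, then $\beta=3m'\int_{D_0}F_0''^2\ne0$.

We do not determine the logarithmic factors or a limit law in Theorem 3.4, nor the exact rate for $\lambda_n<n^{-31/36}$.

The theorems are proved in order in Sections 4–7. The letters $c,K$ and the signs $\lesssim,\gtrsim,\asymp$ refer to positive constants that do not depend on $n,\lambda,\theta$. The norms of $L_2(\mathbb P_n)$ and $L_2(D)$ are $\|\cdot\|_n$ and $\|\cdot\|_2$. Inside $\mathbb P_n$ or $\|\cdot\|_n$, a function on $D$ is evaluated at $U_\theta$ unless an argument is shown. For a given $\theta$ we abbreviate
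$$\tau=\theta-\theta_0,\quad F=\hat F_\theta,\quad e=F-F_0,\quad Q=q(\Delta,F(U_\theta)),\quad Q^\circ=q(\Delta,F_0(U_\theta)).$$
We have $|q|\ge1$, $\partial q/\partial x=-q^2$, and
$$Q=Q^\circ-QQ^\circ e,\qquad \ell(\Delta,x+w)-\ell(\Delta,x)=\log\big(1+q(\Delta,x)w\big)\le q(\Delta,x)w-\tfrac12w^2.\tag{3.2}$$
Since $\mathcal F$ is convex,
$$\mathsf D[G-F]\le0\ \text{ for all }G\in\mathcal F,\qquad\text{where }\ \mathsf D[w]=\mathbb P_nQw-2\lambda^2\int F''w''.\tag{3.3}$$
Put $S(\theta)=-\mathbb P_nZQF'$. Keeping $F$ fixed while $\theta$ moves gives
$$M(\theta+t)\ge M(\theta)+t^TS(\theta)+o(|t|).\tag{3.4}$$

For a fixed bounded function $\zeta$ and a VC class of sets $A$, with probability at least $1-n^{-10}$,
$$|(\mathbb P_n-P)\zeta1_A|\lesssim\sqrt{P(A)\log n/n}+\log n/n\quad\text{for all }A.\tag{3.5}$$
This is the relative Vapnik–Chervonenkis inequality ([2], Theorem 5.1), applied to the sets $A\cap\{\zeta>s\}$.

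**Lemma 3.5.** (i) *We have $\|F'\|_2^2\le\|F'\|_\infty\lesssim(1+J(F))^{2/3}$. On the support of $U_\theta$, also $F'\lesssim\min(F,1-F)^{1/3}(1+J(F))^{2/3}$.*

(ii) *If $b$ vanishes near $\partial D$ and $b'$ is Lipschitz, then*
$$\mathbb P_nbQF'=\lambda^2\int\big(3b'F''^2+2b''F'F''\big).$$

*Proof.* (i) Use $|F(u\pm r)-F(u)|\ge rF'(u)-r^{3/2}J(F)$ with $r=c(x/(1+J(F)))^{2/3}$, where $x$ is $1$, $F(u)$ or $1-F(u)$.

(ii) For smooth $b$ and small $|s|$, the function $F(u+sb(u))$ lies in $\mathcal F$. Change variables in its penalty and differentiate the criterion at $s=0$. General $b$ follow by mollification. □

## 4. Proof of Theorem 3.1

We first bound the empirical process. The same bound then controls $\hat\theta$, and $\hat F_\theta$ for all nearby $\theta$. For $\theta\in\Theta$ and $G\in\mathcal F$ put
$$a=G(U_\theta)-F_0(U),\qquad r=r(\theta,G)=\delta+(Pa^2)^{1/2}+\lambda J(G).$$

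**Lemma 4.1.** *With probability at least $1-Ke^{-n\delta^2}$, for all $(\theta,G)$,*
$$|\mathbb P_nQ_0a|+|(\mathbb P_n-P)a^2|\lesssim\delta^{1/2}r^{3/2}.$$

*Proof.* For $R\ge\delta$, the functions $a$ with $r\le R$ have $L_2(P)$ bracketing entropy at most $K\min\{(R/(\lambda\epsilon))^{1/2},1/\epsilon\}$. The first bound combines the Birman–Solomjak bound [1] with an $\epsilon\lambda/R$-net of $\Theta$. The second combines the entropy of monotone functions with an $\epsilon^2$-net of $\Theta$. These are the arguments of Lemma 5.2 and Section 7.1 of [15]; the dimension $d$ affects only the size of the nets.

The entropy integral up to $R$ is therefore $O(\sqrt nR\delta)$. By Lemma 3.4.2 of [19], the expected supremum of the left side over $r\le R$ is $O(R\delta)$. By Talagrand's inequality [3], the supremum is $O(R\delta+R\sqrt{x/n}+x/n)$ outside an event of probability $Ke^{-x}$. Take $x=nR\delta$ and sum over $R=2^j\delta$. □

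Work on this event. Comparing $(\hat\theta,\hat F)$ with $(\theta_0,F_0)$ and using (3.2) gives
$$\tfrac12\mathbb P_na^2+\lambda^2J^2(\hat F)\le\mathbb P_nQ_0a+\lambda^2J^2(F_0).$$
Hence $r^2\lesssim\delta^{1/2}r^{3/2}$, that is, $r(\hat\theta,\hat F)\lesssim\delta$.

The translation $(u,z)\mapsto(u+c|\tau|,z+c\tau/|\tau|)$ preserves $u-\tau^Tz$ and changes $F_0(u)$ by an amount of order $|\tau|$. For a small fixed $c$, the minimum of $p$ and its translate has integral at least $1/2$, for all $\theta\in\Theta$. Integrating the sum of $a^2$ and its translate against this minimum gives $Pa^2\gtrsim|\tau|^2$. This proves Theorem 3.1. □

Let $K_0=2\max_{\Delta,u\in D}|q(\Delta,F_0(u))|$.

**Lemma 4.2.** *On the event of Lemma 4.1, for all $|\tau|\le K_1\delta$,*
$$\mathsf D[e]+\mathbb P_n|Q|e^2+Pe(U_\theta)^2+\lambda^2(1+J(F))^2+\mathbb P_n|Q|1\{|Q|>K_0\}\lesssim\delta^2,\tag{4.1}$$
$$\mathbb P_nQ^2F'^21\{|Q|>K_0\}\lesssim\delta^2(n\delta^2)^{1/3}(1+J(F))^{4/3}.\tag{4.2}$$

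*Proof.* By (3.3), $\mathsf D[e]\ge0$. By (3.2),
$$\mathsf D[e]+\mathbb P_nQQ^\circ e^2+2\lambda^2J^2(e)=\mathbb P_nQ^\circ e-2\lambda^2\int F_0''e''.$$
Here $QQ^\circ\ge|Q|\ge1$, $|Q^\circ-Q_0|\lesssim\delta$ and $r(\theta,F_0)\lesssim\delta$. Lemma 4.1, applied to $F$ and $F_0$, bounds the right side by $K\delta^{1/2}r^{3/2}$, where $r=r(\theta,F)$. It also bounds the left side below by $cr^2-K\delta^{1/2}r^{3/2}$. So $r\lesssim\delta$. Since $|Q|>K_0$ implies $|e|\ge1/K_0$, (4.1) follows.

By (4.1), every $|Q_i|$ exceeding $K_0$ is $O(n\delta^2)$. By Lemma 3.5, $Q^2F'^2\lesssim|Q|^{4/3}(1+J(F))^{4/3}$. Together with (4.1), these give (4.2). □

## 5. Proof of Theorem 3.2

We show that $M$ has curvature $-\tilde I+o(1)$ throughout the ball $|\tau|<K_1\delta$. It then suffices to expand the score at $\theta_0$, where $F$ depends only on the pairs $(U_i,\Delta_i)$.

Put $h=\lambda^{1/2}$. Let $\Gamma=1$ in the case with (G), and $\Gamma=1/h$ in the other case. Then $\delta=h^2+(nh)^{-1/2}$, and we set $\kappa=\Gamma^{1/2}\delta/h$. In the two cases,
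$$\kappa=h+(nh^3)^{-1/2}\qquad\text{and}\qquad\kappa=h^{1/2}+(nh^4)^{-1/2}.$$
So there are deterministic intervals $\Lambda_n$, containing $\hat\lambda$ with probability tending to one, with $\sup_{\Lambda_n}\kappa\to0$ and $\int_{\Lambda_n}\kappa\,d\lambda/\lambda\to0$. All bounds in this section are uniform in $\lambda\in\Lambda_n$ and $|\tau|\le K_1\delta$.

### 5.1. Three norm inequalities

For $w\in H^1(D)$ put $|w|_h^2=Pw(U)^2+h^2\|w'\|_2^2$. Then $\|w\|_\infty\lesssim|w|_h/h$. Consequently, multiplication by a fixed $C^1$ function is bounded in this norm, uniformly in $h$.

**Lemma 5.1.** *Let $\zeta$ be bounded with $\mathrm E(\zeta\mid C,Z)=0$. Outside an event of probability $O(h)$, for all $\theta$ as above and all $w$ for which the right sides are finite,*
$$\|w\|_n\lesssim|w|_h,\tag{5.1}$$
$$|\mathbb P_n\zeta w|\lesssim\delta|w|_h,\tag{5.2}$$
$$\delta\big(|w|_h+|w'|_h\big)\lesssim\kappa\big(\|w\|_n+\lambda J(w)\big).\tag{5.3}$$
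*If only $\mathrm E(\zeta\mid U)=0$, then (5.2) holds at $\theta=\theta_0$.*

*Proof.* Divide $D$ into $N=\lceil1/h\rceil$ intervals $I_j$, of length $L_j$ and mass $\pi_j=P(U\in I_j)$, with all products $\pi_jL_j$ equal. Such a partition exists: cut off intervals with a given product from the left, and vary the product continuously. Since $\int\sqrt g\le\sum\sqrt{\pi_jL_j}\le|D|^{1/2}$,
$$\pi_jL_j\asymp h^2,\qquad L_j\gtrsim h,\qquad h^2\lesssim\pi_j\lesssim h.$$
Outside probability $2Ne^{-cnh^2}=O(h)$, each $\mathbb P_n(U\in I_j)$ lies in $[\pi_j/2,2\pi_j]$.

Let $I_j^+$ be the neighbourhood of $I_j$ in $D$ of radius $\min_iL_i/3$. Since $\delta=o(h)$, $U\in I_j$ implies $U_\theta\in I_j^+$. Put $w_j=\sup_{I_j^+}|w|+\int_{I_j^+}|w'|$. Then
$$\sum\pi_jw_j^2\lesssim\sum\pi_j\Big(\inf_{I_j^+}w^2+L_j\int_{I_j^+}w'^2\Big)\lesssim|w|_h^2,$$
which gives (5.1).

Let $\xi_j=\sup_{\theta,u}|\mathbb P_n\zeta1\{U\in I_j,U_\theta\ge u\}|$. Writing $w$ as the integral of its derivative shows that $|\mathbb P_n\zeta w|\le\sum\xi_jw_j$. Given the covariates, the variables $n\xi_j^2/\pi_j$ are independent. They have bounded second moments, by the sub-Gaussian maximal inequality for the VC class of half-spaces. By Chebyshev's inequality, $\sum\xi_j^2/\pi_j\lesssim N/n\lesssim\delta^2$ outside probability $O(1/N)$. The Cauchy–Schwarz inequality gives (5.2). For the last assertion of the lemma, fix $\theta=\theta_0$ and condition on the $U_i$.

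For (5.3), we claim that for each $j$ there is a sign such that $\pi_{j\pm1},\pi_{j\pm2}\gtrsim\pi_j/\Gamma$. This is clear if $\Gamma=1/h$. Under (G), $g$ is comparable to a finite sum of bounded unimodal functions. After truncation, each is maximal on an interval, which contains four whole cells when $h$ is small. Take the summand with the largest average over $I_j$. In at least one direction, its averages over the next two cells are no smaller. The average of $g$ over $I_j$ is of order $\pi_j^2/h^2$, so the claim follows.

Among the observations with $U_i\in I_j$, choose $x_j=U_{\theta,i}$ to minimize $|w|$. Then $\sum\pi_jw(x_j)^2\le2\|w\|_n^2$ and $|x_j-x_{j\pm2}|\gtrsim h$. By the mean value theorem,
$$\sup_{I_j^+}w'^2\lesssim h^{-2}\big(w(x_j)^2+w(x_{j\pm2})^2\big)+\Gamma L_j\int_{I_j^+\cup I_{j\pm1}^+\cup I_{j\pm2}^+}w''^2.$$
Multiply by $\pi_j$ and sum to obtain the bound for $|w'|_h$. The bound for $|w|_h$ follows from $\sup_{I_j}w^2\lesssim w(x_j)^2+\sup_{I_j^+}w'^2$ and $h\|w'\|_2\lesssim|w'|_h$. □

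Let $b_h$ be the convolution of $m$ with a smooth, symmetric, compactly supported kernel, scaled by the power of $2$ nearest to $h$. Then
$$\|m-b_h\|_\infty\lesssim h^\alpha,\qquad \|b_h'\|_\infty\lesssim1,\qquad\|b_h''\|_\infty\lesssim h^{\alpha-2}.$$
Let $\varpi$ be a monomial in $Z$ of degree at most two, or a coordinate of $h^{-\alpha}(m-b_h)(U)$.

Apply Lemmas 4.1 and 5.1 at each relevant dyadic $h$, with $\zeta=Q_0\varpi$ and with the coordinates of $Q_0\tilde\ell$, which satisfy $\mathrm E(Q_0\tilde\ell\mid U)=0$. The failure probabilities sum to $o(1)$. On the remaining event the lemmas hold for all $\lambda\in\Lambda_n$, and we work on that event.

### 5.2. Regularity of the fitted distribution function

Let $\bar Q$ be $Q$ truncated to $[-K_0,K_0]$.

**Lemma 5.2.** *We have $|F'|_h\lesssim1$ and*
$$|\mathbb P_nQ\varpi w|\lesssim\delta|w|_h,\tag{5.4}$$
$$\|\bar QF'-Q_0f_0(U)\|_n\lesssim\kappa,\qquad\|(Q-\bar Q)F'\|_n\lesssim n^{-1/30}.\tag{5.5}$$

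*Proof.* By (3.2), $|Q-Q_0|\lesssim\delta+|e|+|Q|1\{|Q|>K_0\}$. So (4.1) gives
$$\mathbb P_n|Q-Q_0||w|\lesssim\delta\|w\|_n+\delta^2\|w\|_\infty\lesssim\delta|w|_h,$$
and (5.4) follows from (5.2).

By (5.3) and (4.1), $|e'|_h\lesssim\kappa$, and hence $|F'|_h\lesssim1$. Also $|\bar Q-Q^\circ|\lesssim|e|$ and $|f_0(U_\theta)-f_0(U)|\lesssim\delta^{1/2}\le\kappa$. This gives the first bound in (5.5).

If $h\le n^{-1/5}$, the right side of (4.2) is $O((nh^3)^{-5/3}h^{1/3})=O(n^{-1/15})$. If $h>n^{-1/5}$, then $J(F)\lesssim1$, so the functions $e$ are uniformly Lipschitz. Since $Pe(U_\theta)^2\to0$, the variables $e(U_\theta)$ tend to zero uniformly on the support of $(C,Z)$. Thus $Q=\bar Q$ for large $n$. □

**Lemma 5.3.** *We have $F\in H^3(D)$ and $|F''|_h\lesssim\delta/h^2$.*

*Proof.* For $\sigma>0$ let $f$ solve $f-\sigma f''=F'$, with $f'=0$ on $\partial D$. Then $f\ge0$ by the maximum principle, and $\|f'\|_2\le J(F)$. The function $F+\sigma f'$ has derivative $f$ and agrees with $F$ on $\partial D$, so it lies in $\mathcal F$. Hence $\mathsf D[f']\le0$.

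Since $\int F''f'''=-\|f''\|_2^2-\sigma\|f'''\|_2^2$, inequality (5.4) yields
$$2h^4\|f''\|_2^2\le|\mathbb P_nQf'|\lesssim\delta\big(J(F)+h\|f''\|_2\big).$$
As $J(F)\lesssim\delta/h^2$, this gives $\|f''\|_2\lesssim\delta/h^3$. Let $\sigma\to0$. □

### 5.3. Curvature of the profile likelihood

**Lemma 5.4.** *Uniformly in $|\tau|<K_1\delta$ and $\lambda\in\Lambda_n$,*
$$M(\theta_0+\tau)=M(\theta_0)+\tau^TS(\theta_0)-\tfrac12\tau^T\tilde I\tau+o_P(1)|\tau|^2.$$

*Proof.* Fix $\epsilon>0$ and a smooth $b$, vanishing near $\partial D$, with $\|b-m\|_\infty\le\epsilon$. Constants may depend on $b$, except those in $O(\epsilon)$. For a unit vector $v$ and small $s$ put
$$\psi_s(u)=u+sv^Tb(u),\qquad V_s=\psi_s(U_{\theta+sv}),\qquad J_s(G,H)=\int(G\circ\psi_s)''(H\circ\psi_s)''.$$
Composition with $\psi_s$ is a bijection of $\mathcal F$. Therefore
$$M(\theta+sv)=\max_{G\in\mathcal F}\mathcal K(s,G),\qquad \mathcal K(s,G)=\mathbb P_n\ell(\Delta,G(V_s))-\lambda^2J_s(G,G).$$
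After a change of variables, $J_s$ is the integral of a bilinear form in $(G',G'')$ and $(H',H'')$ with smooth coefficients. Dots denote derivatives at $s=0$. We have $\dot V=-W$ with $W=v^T(Z-b(U_\theta))$, and $\ddot V=-2v^Tb'(U_\theta)\,v^TZ$. By (5.5),
$$\|QF'W+v^T\tilde\ell\|_n=O(\epsilon)+o(1).\tag{5.6}$$

*The criterion at fixed $F$.* By Lemma 5.3, $\mathcal K(s,F)$ is twice differentiable, and
$$\ddot{\mathcal K}=-\mathbb P_n(QF'W)^2+\mathbb P_nQF''W^2+\mathbb P_nQF'\ddot V-\lambda^2\ddot J(F,F).$$
By (5.4) and (4.1), the last three terms are $O(\delta^2/h^2)$, $O(\delta)$ and $O(\delta^2)$. Thus $\ddot{\mathcal K}=-v^T\tilde Iv+O(\epsilon)+o_P(1)$.

*The gain from changing $F$.* Let $F+w_s$ maximize $\mathcal K(s,\cdot)$, and put
$$A_s(w)=\mathbb P_nq(\Delta,F(V_s))w(V_s)-2\lambda^2J_s(F,w),\qquad [w]^2=\|Qw\|_n^2+2\lambda^2J^2(w).$$
Fix the sample and let $s\to0$. The map $s\mapsto A_s$ is differentiable in the dual of $H^2(D)$, and $A_0(w_s)\le0$ by (3.3). By (3.2),
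$$0\le\mathcal K(s,F+w_s)-\mathcal K(s,F)\le(A_s-A_0)(w_s)-\tfrac12\mathbb P_nw_s(V_s)^2-\lambda^2J_s(w_s,w_s).$$
The quadratic part is coercive on $H^2(D)$, so $w_s=O(s)$ in $H^2(D)$. Expanding the logarithm in (3.2) to second order now bounds the gain by
$$s\dot A(w_s)-\tfrac12[w_s]^2+o(s^2)\le\tfrac12s^2\sup_{[w]\le1}\dot A(w)^2+o(s^2),\tag{5.7}$$
where
$$\dot A(w)=\mathbb P_n(QF'W)(Qw)-\mathbb P_nQWw'-2\lambda^2\dot J(F,w).$$

Let $[w]\le1$. The last two terms of $\dot A(w)$ are $O(\delta|w'|_h)=O(\kappa)$, by (5.4), (4.1) and (5.3). By (5.6), the first term is $-\mathbb P_nv^T\tilde\ell Qw+O(\epsilon)+o(1)$. Now $Qw-Q^\circ w=-Q^\circ e\,Qw$, and (5.1) gives $\|w(U_\theta)-w(U)\|_n\lesssim\delta|w'|_h$. Hence $\|Qw-Q_0w(U)\|_n\lesssim\kappa$. Finally, $|\mathbb P_n\tilde\ell Q_0w(U)|\lesssim\delta|w|_h\lesssim\kappa$ by Lemma 5.1. So $\dot A(w)=O(\epsilon)+o(1)$.

Combining this with (5.7), all limit points of
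$$s^{-2}\big(M(\theta+sv)+M(\theta-sv)-2M(\theta)\big),\qquad s\to0,$$
lie within $O(\epsilon)+o_P(1)$ of $-v^T\tilde Iv$, uniformly in $\theta$ and $v$. By Schwarz's theorem, a continuous function with nonnegative upper second symmetric derivative is convex. Apply this along lines through $\theta_0$ to $\pm M$ plus a quadratic. The linear term is identified by (3.4). Since $\epsilon$ is arbitrary, the lemma follows. □

### 5.4. Proof of Theorem 3.2 (i)

Take $\theta=\theta_0$ and write
$$S(\theta_0)=\mathbb P_n\tilde\ell-\mathbb P_n(Z-m)(R^1_\lambda+R^2_\lambda)-\mathbb P_nmQF',\tag{5.8}$$
where $R_\lambda^1=\bar QF'-Q_0f_0$ and $R_\lambda^2=(Q-\bar Q)F'$. Both are measurable with respect to $\mathcal A=\sigma(U_i,\Delta_i:i\le n)$. Given $\mathcal A$, the $Z_i-m(U_i)$ are independent, bounded and centered.

To treat all $\lambda$ at once, let $\lambda\le\mu\le2\lambda$, and let $w=F_\mu-F_\lambda$ be the difference of the two fits. Adding their inequalities (3.3) gives
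$$\|w\|_n^2+2\lambda^2J^2(w)\le2(\mu^2-\lambda^2)J(F_\mu)J(w).$$
Hence $\|w\|_n+\lambda J(w)\lesssim(\mu/\lambda-1)\delta$. Using (5.3), $\|F'\|_\infty\lesssim1/h$ and $\max_i|Q_i|\lesssim n$, we get
$$\|R^1_\mu-R^1_\lambda\|_n\lesssim(\mu/\lambda-1)\kappa,\qquad\|R^2_\mu-R^2_\lambda\|_n\lesssim(\mu/\lambda-1)n^2.$$
These bounds and (5.5) describe an $\mathcal A$-measurable event of probability tending to one. Condition on $\mathcal A$ within that event.

The expected supremum over $\lambda$ of $\sqrt n|\mathbb P_n(Z-m)R^1_\lambda|$ is at most its expected value at one point plus its expected total variation. This is $O(\sup\kappa+\int\kappa\,d\lambda/\lambda)=o(1)$. The curve $R^2_\lambda$ has a $1/n$-net of $O(n^4)$ points. By (5.5) and Hoeffding's inequality, the corresponding supremum is $O_P(n^{-1/30}\sqrt{\log n})$. So the middle term of (5.8) is $o_P(n^{-1/2})$.

For the last term of (5.8), apply (5.4) to $m-b_h$ and Lemma 3.5 to $b_h$:
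$$|\mathbb P_nmQF'|\lesssim h^\alpha\delta+\delta^2+h^\alpha\delta(\delta/h^2)^{1/3}.$$
If $h\ge n^{-1/5}$, then $\delta\asymp h^2$ and this is $O(h^{2+\alpha})$. Otherwise $\delta\asymp(nh)^{-1/2}\le h$, and it is $O(h^{2/3}\delta)=o(n^{-1/2})$. Thus
$$S(\theta_0)=\mathbb P_n\tilde\ell+o_P(n^{-1/2})+O_P(\lambda^{1+\alpha/2})=o_P(\delta).$$

Both $\hat\theta-\theta_0$ and $\tilde I^{-1}S(\theta_0)$ therefore lie in the ball of Lemma 5.4. Comparing the expansion at these two points gives
$$\hat\theta-\theta_0=\tilde I^{-1}S(\theta_0)+o_P(|S(\theta_0)|).$$
This proves the expansion in (i). Inserting it in Lemma 5.4 gives the $\chi^2$ limit. □

### 5.5. Proof of Theorem 3.2 (ii)

By (i) we may assume $\lambda\ge n^{-1/3}$, so that $J(F)\lesssim1$. Lemma 4.1 with smoothing parameter $n^{-2/5}$, together with (3.2), gives $L_n(\theta_0,F)-L_n(\theta_0,F_0)\lesssim n^{-4/5}$. Comparing $F$ with $F_*$ then yields $J^2(F)\le J^2(F_*)+o(1)$.

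By (4.1), every weak $H^2$ limit of $F$ equals $F_0$ on the support of $U$. The minimizer $F_*$ is unique by strict convexity. So $F\to F_*$ weakly and $J(F)\to J(F_*)$, and the convergence is strong. Lemma 3.5 (ii) with $b=m$ gives $\mathbb P_nmQF'=\lambda^2(\beta+o(1))$. Insert this in (5.8). □

## 6. Proof of Theorem 3.3

We show that a weakly penalized $F$ follows the noise at the scale $l=n^{-1/3}$. We then change about $\sqrt n$ of the $Z_i$, so that the efficient score moves in one direction while the likelihood is tilted in the other.

Pass to a subsequence with $\lambda\lesssim n^{-2/3}$, so that $\delta\asymp l$. By (P), there are an interval $E$, a closed cube $B$ and a vector $v$ with two properties. First, $p\ge c$ on a neighbourhood of $E\times(B\cup(B+v))$. Second, $v^Tz$ has disjoint ranges on $B$ and $B+v$. Take an interval $E_0$ and a smooth $0\le\chi\le1$, supported in the interior of $E$, with $\chi=1$ on $E_0$.

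For $\theta$ near $\theta_0$ the densities $g_\theta$ are bounded below near $E$. So (4.1) and the monotonicity of $F$ give, on a neighbourhood of $E$,
$$\int e^2\lesssim l^2,\qquad\sup|e|\lesssim n^{-2/9}.\tag{6.1}$$
Put $s_n=n^{-1/2}\log n$.

### 6.1. The fit follows the noise

**Lemma 6.1.** *There is $c_2>0$ such that, with probability tending to one, $\mathbb P_nQ_0(\chi e)(U)\ge c_2l^2$ for all $|\tau|\le s_n$.*

*Proof.* Place in $E_0$ a number of order $1/l$ of disjoint translates $\phi_j$ of a smooth bump $\phi(\cdot/l)$. Let $\varphi=c_1l\sum\pm\phi_j$, with the signs of the variables $\mathbb P_nQ_0\phi_j(U)$. Given the $U_i$, these variables are independent, with second and fourth moments of orders $l^4$ and $l^8$. Hence, with probability tending to one,
$$\mathbb P_nQ_0\varphi(U)\ge cc_1l^2,\qquad\|\varphi\|_\infty^2+\lambda^2J^2(\varphi)\le Kc_1^2l^2.\tag{6.2}$$

Take $c_1$ so small that $|\varphi'|\le\min f_0$. The function $G=F-\chi e+\varphi$ takes values in $[0,1]$, and $G'\ge-|\chi'e|$. By (6.1), $(1-\gamma)G+\gamma F_0\in\mathcal F$ for $\gamma=Kn^{-2/9}$. So (3.3) and (4.1) give
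$$\mathsf D[\varphi-\chi e]\le\frac{\gamma}{1-\gamma}\mathsf D[e]=o(l^2).$$

We bound the two parts of the left side from below. On $E$ the product $QQ^\circ$ is bounded, and $\chi e^2-e\varphi\ge-\varphi^2/4$. By (3.2),
$$\mathbb P_nQ(\varphi-\chi e)\ge\mathbb P_nQ^\circ(\varphi-\chi e)-K\|\varphi\|_\infty^2.$$
Completing the square in the same way,
$$-2\lambda^2\int F''(\varphi-\chi e)''\ge-\lambda^2J^2(\varphi)-K\lambda^2J(F)(1+\|F'\|_2).$$
The last term is $o(l^2)$, by (4.1) and Lemma 3.5.

The function $w=\varphi-\chi e$ has variation $O(1)$ and supremum $O(n^{-2/9})$. By (3.5), replacing $\mathbb P_nQ^\circ w(U_\theta)$ by $\mathbb P_nQ_0w(U)$ costs $O(s_nn^{-2/9}+\sqrt{s_n\log n/n})=o(l^2)$. With (6.2) this gives
$$\mathbb P_nQ_0(\chi e)(U)\ge\big(cc_1-Kc_1^2-o(1)\big)l^2.$$
Choose $c_1$ small. □

**Lemma 6.2.** *There are $c_3>0$ and $\mathcal A$-measurable functions $A$, supported in $E$, with the following properties.*

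(i) *We have $\|A\|_\infty\le\log n$, and $|A(u)-A(u')|\le n^{-1/31}$ if $|u-u'|\le n^{-2/5}$.*

(ii) *We have $\int A^2=O_P(1)$ and $\int Af_0=c_3+o_P(1)$.*

(iii) *With probability tending to one, $\int A\,dF\le-c_3$ for all $|\tau|\le s_n$.*

*Proof.* Let $N(u)=\mathbb P_nQ_0\chi(U)1\{U\ge u\}$. Let $N_L$ be its linear interpolant on a regular grid of $E$ with mesh $L\sim yl$, where $y$ is a large constant. Put $A_1=l^{-2}(N-N_L)1_E$. Integration by parts gives
$$\mathbb P_nQ_0(\chi e)(U)=l^2\int A_1\,de-\int_EeN_L'.$$
The increments of $N$ over the grid are independent given the $U_i$. So $\int N_L'^2\le K/(nL)$ with probability tending to one, with $K$ independent of $y$. By (6.1), the last integral in the display is at most $Ky^{-1/2}l^2$ in absolute value. For large $y$, Lemma 6.1 therefore gives $\int A_1\,de\ge c_2/2$.

Computing variances gives $\mathrm E\int A_1^2\lesssim l^{-4}L/n=O(1)$ and $\mathrm E(\int A_1f_0)^2\lesssim l^{-4}L^2/n\to0$. Put
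$$c_3=c_2/5,\qquad A=c_3\chi\Big/\!\int\chi f_0-A_1.$$
Then (ii) and (iii) hold. By (3.5), (i) holds with probability tending to one. Set $A=0$ when it fails. □

### 6.2. A contiguous perturbation

Let $k=1_{B+v}-1_B$ and $Tz=z-k(z)v$, so that $T$ interchanges the two cubes. Put $\bar v=|B|v$ and $\epsilon=\Delta-F_0(U)$. Keep each $(U_i,\Delta_i)$ fixed and, independently over $i$, replace $Z_i$ by $TZ_i$ with probability
$$n^{-1/2}\big(A(U_i)\epsilon_ik(Z_i)\big)^+/p(U_i,Z_i).$$
Stars refer to the new sample.

Given $\mathcal A$, the likelihood ratio of the new sample with respect to the old one is
$$\prod_i\big(1-n^{-1/2}A(U_i)\epsilon_ik(Z_i)/p(U_i,Z_i)\big).$$
Its conditional second moment is at most $\exp(K\mathbb P_nA(U)^2)$. Approximating $A$ by a step function of mesh $n^{-2/5}$ and using (3.5) gives
$$\mathbb P_nA(U)^2=\int A^2g+o_P(1),\qquad \mathbb P_n\epsilon Q_0(Af_0/g)(U)=\int Af_0+o_P(1).\tag{6.3}$$
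The first relation shows that the law of the new sample is contiguous to $P^n$.

Given $\mathcal A$, the change in $\sqrt n\,\mathbb P_n\tilde\ell$ has variance $O(n^{-1/2}\log n)$, and its mean is $\bar v$ times the second average in (6.3). Thus
$$\sqrt n(\mathbb P_n^*-\mathbb P_n)\tilde\ell=c_3\bar v+o_P(1).\tag{6.4}$$

Suppose now that (3.1) holds. By contiguity it also holds for the new sample. Put
$$t=\sqrt n\,\bar v^T(\hat\theta-\theta_0),\qquad t^*=\sqrt n\,\bar v^T(\hat\theta^*-\theta_0),\qquad R=n(L_n^*-L_n).$$

**Lemma 6.3.** *We have $R(\hat\theta,\hat F)=t\int A\,d\hat F+o_P(1)$ and $R(\hat\theta^*,\hat F^*)=t^*\int A\,d\hat F^*+o_P(1)$.*

*Proof.* Let $\theta=\hat\theta$; we may assume $|\tau|\le s_n$. Put
$$\iota_u=1\{U-\tau^T(TZ)\ge u\}-1\{U-\tau^TZ\ge u\}.$$
This vanishes unless $|U-u|\lesssim s_n$, so $\sup_u\mathbb P_n|\iota_u|\lesssim s_n$. A moved observation contributes $\int\iota_u\,q(\Delta,F(u))\,dF(u)$ to $R$, and this is $O(n^{-2/9})$ by (6.1). Given the original sample, $R(\theta,F)$ therefore has variance $O(n^{-2/9}\log^2n)$ and mean
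$$\int\sqrt n\,\mathbb P_n\Big[\frac{(A(U)\epsilon k)^+}{p}\,q(\Delta,F(u))\,\iota_u\Big]dF(u).$$

In this expression replace $A(U)$ by $A(u)$, then $q(\Delta,F(u))$ by $Q_0$, and then $\mathbb P_n$ by $P$. By Lemma 6.2 (i), (6.1) and (3.5), respectively, each step costs $o_P(1)$.

Both $k$ and $\iota_u$ change sign under $T$. Also $\mathrm E(\epsilon Q_0\mid U)=1$, and the Lebesgue integral of $\iota_u$ in the variable $U$ is $k(z)\tau^Tv$. Hence
$$P\Big[\frac{(A(u)\epsilon k)^+}{p}Q_0\iota_u\Big]=\tfrac12A(u)\,\tau^Tv\int k^2=A(u)\,\tau^T\bar v.$$
This proves the first assertion.

Given the new sample, the moves are again independent. Observation $i$ was moved with conditional probability
$$(1+O(s_n))\,n^{-1/2}\big(-A(U_i)\epsilon_ik(Z_i^*)\big)^+/p(U_i,Z_i^*).$$
The bounds used above hold for the new sample by contiguity. The same calculation, applied to $-R$ and $-A$, gives the second assertion. □

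Each estimator maximizes its own criterion, so $R(\hat\theta^*,\hat F^*)\ge R(\hat\theta,\hat F)$. By Lemma 6.3,
$$t^*\int A\,d\hat F^*\ge t\int A\,d\hat F-o_P(1).\tag{6.5}$$
By Lemma 6.2 and contiguity, both integrals are at most $-c_3$ with probability tending to one.

Let $\sigma^2=\bar v^T\tilde I^{-1}\bar v$. By (3.1) and (6.4), $t\rightsquigarrow N(0,\sigma^2)$ and $t^*=t+c_3\sigma^2+o_P(1)$. So, with probability bounded away from zero, $t<-c_3\sigma^2/4$ and $t^*>c_3\sigma^2/4$. This contradicts (6.5) and proves Theorem 3.3. □

## 7. Proof of Theorem 3.4

The proof is guided by the following picture. The fit resembles a staircase with $n^{1/3}$ steps, each rising over an interval of length $\omega$. Only the observations in these intervals inform the estimator about $\theta$, and there are about $\rho^{-2}$ of them. Section 7.1 makes this quantitative, and Sections 7.2 and 7.3 give the two bounds.

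Put $l=n^{-1/3}$, $\omega=l(n^{2/3}\lambda)^{4/7}$ and $\eta=(\omega/n)^{1/2}$. Then $\delta\asymp l$ and
$$l^{4/3}\le\omega\le l,\qquad\rho^2=\frac l{n\omega}\le\omega^2,\qquad\frac{\lambda^2l}{\omega^3}=\eta\ge\omega l.\tag{7.1}$$
Write $x\preceq y$ if $x\le K(\log n)^Ky$.

Let $\Omega_n$ be the event on which Lemma 4.1 holds and (3.5) holds with $\zeta=1$ for all intersections of at most $2d+4$ half-spaces. Its probability is $1-O(n^{-10})$. The bounds in Section 7.1 hold on $\Omega_n$, uniformly in $|\tau|\le K_1\delta$. Under (L) the $g_\theta$ are uniformly Lipschitz and (P) holds, so we may use $E,E_0,B,v$ and (6.1).

### 7.1. Level sets

For $0<y<1$ put
$$\Psi_y(x)=\mathbb P_n(\Delta-y)1\{U_\theta>x\},\qquad\Lambda_y(x)=\max\Psi_y-\Psi_y(x),\qquad \nu(dy)=\frac{dy}{y(1-y)}.$$
Let $x_F(y)=\sup\{u\in D:F(u)\le y\}$, with $\sup\emptyset=\min D$. Since
$$\ell(\Delta,x)=\int_0^1q(\Delta,y)\big(1\{x>y\}-\Delta\big)dy,$$
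there is a finite $L^*$, not depending on $F$, such that
$$L_n(\theta,F)=L^*-\int\Lambda_y(x_F(y))\,\nu(dy).$$

**Lemma 7.1.** *We have $\int\Lambda_y(x_F(y))\,\nu(dy)+\lambda^2J^2(F)\preceq\eta$. In particular, $J^2(F)\preceq l/\omega^3\le n$.*

*Proof.* It suffices to construct $G\in\mathcal F$ with $L^*-L_n(\theta,G)+\lambda^2J^2(G)\preceq\eta$. Let $\xi$ have a smooth density supported in $[-1,1]$. We take
$$G(u)=\int_0^1\mathrm P_\xi(u>x_y+\omega_y\xi)\,dy,$$
for suitable thresholds $x_y$ and widths $\omega_y$. Since $q(\Delta,\cdot)$ is decreasing, the indicator of $(0,G(u))$ maximizes the integral against $q(\Delta,\cdot)$ among all $[0,1]$-valued functions with integral $G(u)$. Hence
$$L^*-L_n(\theta,G)\le\int\mathrm E_\xi\Lambda_y(x_y+\omega_y\xi)\,\nu(dy).\tag{7.2}$$

*Levels outside $F_0(D)$.* For $y<\min_DF_0$ take $x_y=\min D$ and $\omega_y=0$. Then $F_0(U)-y\ge c$, so (3.5) gives $\Lambda_y(x_y)\le\min(y,K\log n/n)$. Treat $y>\max_DF_0$ symmetrically. These levels contribute $\preceq1/n$ to (7.2) and nothing to $J(G)$.

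*Levels in $F_0(D)$.* Let $x^0=F_0^{-1}(y)$. For an interval $I$ on one side of $x^0$ put $\pi=\int_Ig_\theta$ and $\mu=\int_I|u-x^0|g_\theta(u)\,du$. We have $\mathrm E(\Delta\mid U_\theta=u)=F_0(u)+O(l)$. By (3.5), moving the threshold across $I$, away from $x^0$, changes $\Psi_y$ by
$$-\mu'+O\big(l\pi+\sqrt{\pi\log n/n}+\log n/n\big),\qquad\mu'\asymp\mu.\tag{7.3}$$
Let $R=Kl^2/\omega$ with $K$ large. If $I$ is at distance at least $R$ from $x^0$, the positive part of (7.3) is $\preceq1/(nR)\lesssim\eta$. So a maximizer $x_y$ of $\Psi_y$ over $|x-x^0|\le R$ satisfies $\Lambda_y(x_y)\preceq\eta$.

Put $r=|x_y-x^0|\lesssim l^{2/3}$ and $\gamma=g_\theta(x_y)$. For the interval between $x^0$ and $x_y$, (7.3) is nonnegative. Also $\mu\gtrsim\pi^2$, because $g_\theta$ is bounded. It follows that $\pi\preceq l$ and $\mu\preceq l^2$. The Lipschitz property gives $\mu\gtrsim r\gamma\min(r,\gamma)$. Hence
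$$\gamma\preceq l^2/r^2+l/\sqrt r\lesssim l^2/r^2.$$

Let $k\ge1$ be the least power of $2$ with $r\le kl$, and put $\omega_y=k\omega$. Then $k\lesssim l/\omega\le l^{-1/3}$, so $\omega_y\lesssim l\lesssim k^{-2}$. Within distance $\omega_y$ of $x_y$ we thus have $g_\theta\preceq k^{-2}$. Intervals in this range have $\pi\preceq\omega/k$ and $\mu\preceq l\omega$. By (7.3) and (7.1), $\Lambda_y(x_y+\omega_y\xi)\preceq\eta$. Therefore (7.2) is $\preceq\eta$.

*The penalty.* Let $G_k$ be the part of $G$ coming from the levels with a given $k$. The second derivative of each integrand has squared $L_2$ norm $O((k\omega)^{-3})$. Two such derivatives have disjoint supports unless $|y-y'|\lesssim kl$. So $J^2(G_k)\lesssim kl/(k\omega)^3$. Summing $J(G_k)$ over $k$ gives $\lambda^2J^2(G)\lesssim\lambda^2l/\omega^3=\eta$. □

**Lemma 7.2.** *We have $\|QF'\|_n^2\preceq l/\omega$, $\ \mathbb P_n|Q|F'\lesssim1$ and $\mathbb P_nF'1_E\gtrsim1$.*

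*Proof.* Divide $D$ into cells of length of order $l$. On cell $j$, let $v_j$ be the increment of $F$ and $\gamma_j=l+\sup g_\theta$. We first show that $\sum\gamma_jv_j^2\lesssim l$. The cells with $\gamma_j\le Kl$ contribute $O(l)$. For any other cell, $g_\theta\ge\gamma_j/2$ on both neighbours. By monotonicity, $v_j$ is at most $Kl$ plus the infima of $|e|$ over the two neighbours. These cells therefore contribute $O(l+l^{-1}Pe(U_\theta)^2)=O(l)$.

Subdivide cell $j$ into intervals $I$ of length of order $\omega$. Each has empirical mass $O(\omega\gamma_j)$, and
$$\sup_IF'^2\lesssim\omega^{-2}\Big(\int_IF'\Big)^2+\omega\int_IF''^2.$$
Hence $\|F'\|_n^2\lesssim l/\omega+\omega^2J^2(F)\preceq l/\omega$. By (4.2), Lemma 7.1 and (7.1), the observations with $|Q|>K_0$ contribute $\preceq l^{7/3}/\omega^2\le l/\omega$ to $\|QF'\|_n^2$. This proves the first bound.

Intervals of length $l^2$ have empirical mass $O(l^2)$, and mass of exact order $l^2$ inside $E$. Since $l^2J(F)\to0$, it follows that $\mathbb P_nF'\lesssim1$ and $\mathbb P_nF'1_E\gtrsim\int_EF'-o(1)\gtrsim1$. The observations with $|Q|>K_0$ contribute $O(l^2\|F'\|_\infty)=o(1)$ to $\mathbb P_n|Q|F'$. □

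### 7.2. The upper bound

For fixed $\theta$ put
$$N(\theta)=-\mathbb P_n\big(Z-\mathrm E(Z\mid U_\theta,\Delta)\big)QF'.$$
Redefine $N(\theta)$ as zero if the first bound of Lemma 7.2 fails at $\theta$. The values of $QF'$ depend only on the pairs $(U_{\theta,i},\Delta_i)$. Conditioning on these pairs shows that $N(\theta)$ is centered and, by Hoeffding's inequality, has sub-Gaussian norm $\preceq\rho$.

By Bayes' formula,
$$\mathrm E(Z\mid U_\theta,\Delta)=m_\theta(U_\theta)+q\big(\Delta,\mathrm E(\Delta\mid U_\theta)\big)\,\mathrm{Cov}\big(Z,F_0(U_\theta+\tau^TZ)\mid U_\theta\big).$$
The factor $q$ is bounded and has the sign of $Q$. The inner product of the covariance with $\tau$ is of order $\mathrm{Var}(\tau^TZ\mid U_\theta)$. This is $O(|\tau|^2)$ everywhere and of exact order $|\tau|^2$ on $E$. Lemma 3.5 (ii), applied to $m_\theta$ times a cutoff function, gives $|\mathbb P_nm_\theta QF'|\lesssim l^2$. So, by Lemma 7.2, on $\Omega_n$,
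$$\tau^TS(\theta)=\tau^TN(\theta)-\Xi(\tau)+O(l^2|\tau|),\qquad\Xi(\tau)\asymp|\tau|^2.$$

On $\Omega_n$ we also have $|S|\lesssim1$. By (3.4) and continuity, $M$ is then Lipschitz, and its derivative along a line is given by $S$ almost everywhere. Put
$$H(\tau)=M(\theta_0+\tau)-M(\theta_0),\qquad\bar N(\tau)=\int_0^1N(\theta_0+s\tau)\,ds.$$
Integration gives, on $\Omega_n$,
$$H(\tau)=\tau^T\bar N(\tau)-\bar\Xi(\tau)+O(l^2|\tau|),\qquad\bar\Xi(\tau)\asymp|\tau|^2.\tag{7.4}$$
The average $\bar N(\tau)$ is again centered, with sub-Gaussian norm $\preceq\rho$. Take a union bound over an $n^{-2}$-net and use the Lipschitz property. With probability $1-O(n^{-10})$,
$$H(\tau)+c|\tau|^2\preceq\rho|\tau|+n^{-2}\quad\text{for all }|\tau|\le K_1\delta.\tag{7.5}$$
Since $H(\hat\theta-\theta_0)\ge0$, Theorem 3.1 and (7.5) give $|\hat\theta-\theta_0|\preceq\rho$ with probability $1-O(n^{-10})$. As $\Theta$ is bounded, the upper bound follows.

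### 7.3. The lower bound

Fix $\tau=tv$, where $t=\rho(\log n)^{-K_2}\le\omega$. The constant $K_2\ge1$ is chosen at the end, and no constant before that point depends on it. We show that $H(\tau)$ fluctuates on the scale $\rho t$.

Put $\eta'=\eta(\log n)^{K_3}$, with $K_3$ large. Let $\mathcal S$ be the set of $i$ such that $U_i\in E$ and, for all $0\le s\le l$,
$$\mathbb P_n\big(\Delta-F_0(U_i)+K_3l\big)1\{U_i<U\le U_i+s\}\ge-\eta',$$
$$\mathbb P_n\big(F_0(U_i)-\Delta+K_3l\big)1\{U_i-s\le U<U_i\}\ge-\eta'.$$
This set is $\mathcal A$-measurable.

**Lemma 7.3.** (i) *We have $\mathrm E|\mathcal S|\preceq\rho^{-2}$.*

(ii) *On $\Omega_n$ there is a set $\mathcal Y\subset F_0(E_0)$, of Lebesgue measure at least $c$, such that $y\in\mathcal Y$ and $|U_{\theta,i}-x_F(y)|\le t$ imply $i\in\mathcal S$.*

*Proof.* (i) Condition on all $U_j$. Outside probability $O(n^{-10})$, each of the two conditions requires a random walk $W$ to stay above $-b=-n\eta'$ for at least $j_0=\lfloor cl^{-2}\rfloor$ steps. The two walks are independent. Their increments are independent and bounded by $2$, with means $O(l)$ and variances at least $c$.

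We claim that each event has probability $O(bl)$, and may assume $bl\le1$. Let $\sigma$ be the minimum of $j_0$ and the exit time from $[-b,1/l]$. Put $\phi(x)=1-e^{-Kl(x+b+2)}$. For large $K$, the process $\phi(W_j)$ has drift at most $-cl^2$ before time $\sigma$. Hence
$$\mathrm E\phi(W_\sigma)+cl^2\mathrm E\sigma\le\phi(0)\lesssim bl.$$
Here $\phi(W_\sigma)\ge0$, and the event in question forces $W_\sigma>1/l$ or $\sigma=j_0$. This proves the claim. Thus $\mathrm E|\mathcal S|\preceq n(n\eta l)^2=n\omega/l=\rho^{-2}$.

(ii) By (6.1),
$$\int_{F_0(E_0)}|x_F(y)-F_0^{-1}(y)|\,dy\le\int_E|e|\lesssim l.$$
By Markov's inequality and Lemma 7.1, there is a set $\mathcal Y$ of measure at least $c$ on which $x=x_F(y)$ satisfies $|F_0(x)-y|\lesssim l$ and $\Lambda_y(x)\preceq\eta$. By the definition of $\Lambda_y$,
$$\mathbb P_n(\Delta-y)1\{x<U_\theta\le x+s\}\ge-\Lambda_y(x).$$
Replace the indicator by $1\{U_i<U\le U_i+s\}$. The two indicators differ on a set of probability $O(\omega)$, on which $|F_0(U)-y|\lesssim l$. By (3.5), the change is $\preceq\omega l+\sqrt{\omega/n}\lesssim\eta$. For large $K_3$ this gives the first condition for $i\in\mathcal S$. The second is symmetric. □

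Put $\xi_i=(1-2\Delta_i)v^T(Z_i-m(U_i))$ and $V=\sum_{i\in\mathcal S}\xi_i$. By Lemma 7.3 (i), $\mathrm EV^2\preceq\rho^{-2}$.

With all $(U_j,\Delta_j)$ fixed, $M(\theta_0)$ is constant. Moreover $H=H(\tau)$ is nondecreasing in each $\xi_i$, because all functions in $\mathcal F$ are nondecreasing. Replace $Z_i$ by a copy $Z_i'$ that is conditionally independent given $\mathcal A$, and denote the new values by $H^{(i)}$ and $\xi_i'$. By exchangeability,
$$\mathrm E\,HV=\mathrm E\sum_{i\in\mathcal S}(H^{(i)}-H)(\xi_i'-\xi_i)^+,$$
and all terms are nonnegative.

Suppose that $i\in\mathcal S$, $\Delta_i=1$ and $Z_i\in B+v$. With conditional probability at least $c$ we have $Z_i'\in B$, and then $\xi_i'-\xi_i\ge c_4$ for a constant $c_4\in(0,1]$. Using $F=\hat F_\theta$ as a competitor in the modified sample gives
$$H^{(i)}-H\ge n^{-1}\big(F(U_{\theta,i}+c_4t)-F(U_{\theta,i})\big).$$
Write this increment as an integral over levels. By Lemma 7.3 (ii) and (3.5),
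$$\mathrm E\,HV\gtrsim\mathrm E\,1_{\Omega_n}\int_{\mathcal Y}\mathbb P_n\big(\Delta=1,\ Z\in B+v,\ x_F(y)-c_4t<U_\theta\le x_F(y)\big)\,dy\gtrsim t.$$
The Cauchy–Schwarz inequality now gives $\rho^2t^2\preceq\mathrm EH^2$.

Put $\Upsilon=v^T\bar N(\tau)/\rho$. Since $-\log2\le M\le0$ always, (7.4) gives
$$\mathrm EH^2\lesssim\rho^2t^2\,\mathrm E\Upsilon^2+t^4+l^4t^2+n^{-10}.$$
For large $K_2$ it follows that $1\preceq\mathrm E\Upsilon^2$. We also know that $\mathrm E\Upsilon=0$ and $\mathrm E\Upsilon^4\preceq1$. Hölder's inequality gives $1\preceq\mathrm E|\Upsilon|=2\mathrm E\Upsilon^+$. By the Paley–Zygmund inequality there is a $K_4$, independent of $K_2$, such that
$$\mathrm P\big(\Upsilon\ge(\log n)^{-K_4}\big)\ge(\log n)^{-K_4}.$$

Now fix $K_2>K_4$. On the intersection of this event with $\Omega_n$, (7.4) gives $\rho^2\preceq H(\tau)\le H(\hat\theta-\theta_0)$. If (7.5) also holds, then $\rho\preceq|\hat\theta-\theta_0|$. This happens with probability at least $\frac12(\log n)^{-K_4}$, which proves the lower bound and Theorem 3.4. □

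## References

[1] M. S. Birman and M. Z. Solomjak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR Sbornik, 2 (1967), 295–317.

[2] S. Boucheron, O. Bousquet, and G. Lugosi, *Theory of classification: a survey of some recent advances*, ESAIM Probab. Statist., 9 (2005), 323–375.

[3] O. Bousquet, *A Bennett concentration inequality and its application to suprema of empirical processes*, C. R. Math. Acad. Sci. Paris, 334 (2002), 495–500.

[4] H. Brezis and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France, 96 (1968), 153–180.

[5] M. D. Cattaneo, R. K. Crump, and M. Jansson, *Small bandwidth asymptotics for density-weighted average derivatives*, Econometric Theory, 30 (2014), 176–200.

[6] S. Chatterjee, *A general method for lower bounds on fluctuations of random variables*, Ann. Probab., 47 (2019), 2140–2171.

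[7] S. R. Cosslett, *Distribution-free maximum likelihood estimator of the binary choice model*, Econometrica, 51 (1983), 765–782.

[8] S. R. Cosslett, *Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models*, Econometrica, 55 (1987), 559–585.

[9] P. Groeneboom and K. Hendrickx, *Current status linear regression*, Ann. Statist., 46 (2018), 1415–1444.

[10] P. Groeneboom and J. A. Wellner, *Information Bounds and Nonparametric Maximum Likelihood Estimation*, Birkhäuser, Basel, 1992.

[11] H. Ichimura, *Semiparametric least squares (SLS) and weighted SLS estimation of single-index models*, J. Econometrics, 58 (1993), 71–120.

[12] R. W. Klein and R. H. Spady, *An efficient semiparametric estimator for binary response models*, Econometrica, 61 (1993), 387–421.

[13] A. K. Kuchibhotla and R. K. Patra, *Efficient estimation in single index models through smoothing splines*, Bernoulli, 26 (2020), 1587–1618.

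[14] S. A. Murphy and A. W. van der Vaart, *On profile likelihood*, J. Amer. Statist. Assoc., 95 (2000), 449–465.

[15] S. A. Murphy, A. W. van der Vaart, and J. A. Wellner, *Current status regression*, Math. Methods Statist., 8 (1999), 407–425.

[16] C. M. Newman and M. S. T. Piza, *Divergence of shape fluctuations in two dimensions*, Ann. Probab., 23 (1995), 977–1005.

[17] B. W. Silverman, *Spline smoothing: the equivalent variable kernel method*, Ann. Statist., 12 (1984), 898–916.

[18] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, Cambridge, 1998.

[19] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
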